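# How Many Concepts Can a Shift Hide? Confounding, Non-Gaussianity, and Short Lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an unobserved confounder changes its distribution, the best predictor changes with it, and unlabeled target data need not reveal how. This paper asks how many target predictors are compatible with the observed data in the linear structural causal model of Dharmakeerthi, Hur and Liang. Suppose the confounder has dimension $r$, none of its projections is Gaussian, and its coefficient vector avoids finitely many hyperplanes. We prove that the data determine a list of at most $\binom{2r}{r}$ predictors containing the best one, and that this number is sharp. The bound holds in every covariate dimension, for all noise laws with finite variance, and under arbitrary dependence among the coordinates of each latent vector. We refine it to a sharp bound $\binom{a+b}{a}$ in terms of two observable dimensions, and give conditions under which the list has one element. For bounded data and $n$ samples per environment, excess target risk $O(1/n)$ is attainable with a number of target labels that does not grow with $n$.

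## 1 Introduction

A predictor is often trained in a source environment and used in a target environment where only covariates are recorded. Dharmakeerthi, Hur and Liang [1] model the difference between the two as a change in the law of a hidden confounder. They show that the best linear predictor, which they call the *concept*, moves as a result. Their remedy is to give up some source accuracy and predict from a subspace on which the covariates are stable.

That remedy hedges against uncertainty about the target concept. It leaves open how much uncertainty there is. Two lines of work suggest that there may be little.

**Independent Components.** If every latent coordinate is independent of the others and non-Gaussian, equivalent models arise from finitely many exchanges of coordinates [7, 8, 9]. The model of [1] allows dependent coordinates, so there may be no components to exchange or count.

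**Higher-Order Equations.** With one covariate and one confounder, higher cumulants determine two slopes up to their order [2, 3]. Nath and Yuan [2] extend the underlying quadratic equation to dependent vectors. They obtain identification when a certain cumulant operator is injective. Without injectivity, they obtain a test for the presence of more than one coefficient vector.

**This Paper.** We count the solutions without assuming independent coordinates or injectivity of that operator. The count is at most the degree of a Segre variety, and independent components attain it. Thus dependence among latent coordinates does not increase the worst-case ambiguity.

### 1.1 A Structural Causal Model

**Definition 1 (Model [1]).** Let $E\in\mathbb R^r$, $Z\in\mathbb R^k$, $W\in\mathbb R^d$ and $U\in\mathbb R$ be independent, with finite second moments and $r,k\le d$. Set
$$X=\Theta Z+\Delta E+W,\qquad Y=\langle\beta^\star,X\rangle+\langle\gamma,E\rangle+U .$$
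The confounder $E$ has law $\rho_{\mathcal E}$ in environment $\mathcal E\in\{\mathcal S,\mathcal T\}$. Nothing else depends on the environment.

Write $\Lambda_{\mathcal E}=\mathbb E_{\mathcal E}[EE^\top]$. All models below satisfy the following.

**Assumption 1.** The variables $Z,W,U$ are centered, $\mathbb E[WW^\top]=\tau^2I_d$ with $\tau>0$, $\Delta^\top\Delta=I_r$, and $\Lambda_{\mathcal T}-\Lambda_{\mathcal S}$ is nonsingular.

The last requirement weakens the condition $\Lambda_{\mathcal T}\succ\Lambda_{\mathcal S}$ used in [1]. We do not require $\Theta^\top\Delta=0$.

**The Counting Problem.** The observed laws are $\mathcal P_{\mathcal S}(X,Y)$ and $\mathcal P_{\mathcal T}(X)$. A model is *compatible* if it produces both. Its target concept $\beta_{\mathcal T}$ minimizes $R_{\mathcal T}(\beta)=\mathbb E_{\mathcal T}[(Y-\langle\beta,X\rangle)^2]$. We seek the shortest list, computed from the observed laws, that is guaranteed to contain $\beta_{\mathcal T}$.

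### 1.2 A Motivating Example

Let $\xi_1,\xi_2$ be independent, standardized and non-Gaussian. In the source, let $X=\xi_1+\xi_2$ and $Y=\xi_1-\xi_2$. In the target, an independent standard Gaussian is added to the confounder. If the confounder is $\xi_1$, then $\beta_{\mathcal T}=1/3$. If it is $\xi_2$, then $\beta_{\mathcal T}=-1/3$. The observed laws are the same in both cases.

With two covariates and four components, any two components can form the confounder, which gives six concepts. We will show that six is the maximum for regular two-dimensional confounding, whatever the latent laws and the number of covariates.

**Notations.** Let $\Sigma_{\mathcal E}=\mathbb E_{\mathcal E}[XX^\top]$ and $D=\Sigma_{\mathcal T}-\Sigma_{\mathcal S}$. Let $\mathcal D$ be the range of $D$ and $\Pi$ the orthogonal projection onto it. The pairing $\langle\cdot,\cdot\rangle$ is bilinear, also for complex vectors. We identify $u\in\mathbb R^d$ with $(u,0)\in\mathbb R^{d+1}$ and write $\bar\beta=(-\beta,1)$.

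Put $\phi_{\mathcal E}(t,s)=\mathbb E_{\mathcal E}e^{i\langle t,X\rangle+isY}$. Near the origin, put $\psi=\log\phi_{\mathcal S}$ and $f(t)=\log\mathbb E_{\mathcal S}e^{i\langle t,E\rangle}$. Directional derivatives $\partial_v$ are taken in the sense of distributions, so they require no higher moments. Identities involving $\psi$ or $f$ are meant to hold on some neighborhood of the origin. Constants count as Gaussian variables.

### 1.3 Organization and Contribution

Section 2 reduces adaptation to one vector in $\mathcal D$ and shows how a Gaussian direction of the confounder leaves that vector undetermined. Section 3 constructs a list $\mathcal L$ from two affine spaces, of dimensions $a,b\le r$, and a bilinear equation linking them.

Section 4 contains the main results. Theorem 1 gives the sharp bound
$$|\mathcal L|\le\binom{a+b}{a}\le\binom{2r}{r}.$$
Theorem 2 shows when the list covers the truth. Theorem 3 reduces the list to two elements, or one, when the confounder's projections are dependent. Theorem 4 is the finite-sample guarantee. Earlier work is reviewed in Appendix A, the assumptions are discussed in Appendix B, and proofs are in Appendix C.

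## 2 Undesired Properties of Gaussian Confounders

### 2.1 Reduction to One Vector

Put $N=\Theta Z+W$ and $\theta^\star=\Delta(\Delta^\top\beta^\star+\gamma)$. The model becomes
$$X=\Delta E+N,\qquad Y=\langle\theta^\star,\Delta E\rangle+\langle\beta^\star,N\rangle+U. \tag{1}$$
We call $\theta^\star$ the *shift slope*. Any pair $(\theta,\beta)$ with $\theta$ in the range of $\Delta$ defines a model, with $\gamma=\Delta^\top(\theta-\beta)$.

**Proposition 1 (Shift Slope).** We have $\Pi=\Delta\Delta^\top$ and $\beta_{\mathcal T}=F(\theta^\star)$, where
$$F(\theta)=\Sigma_{\mathcal T}^{-1}\big(\mathbb E_{\mathcal S}[XY]+D\theta\big)$$
is injective on $\mathcal D$. Moreover, for all $(t,s)$,
$$\phi_{\mathcal T}(t,s)\,\phi_{\mathcal S}(t+s\theta^\star,0)=\phi_{\mathcal S}(t,s)\,\phi_{\mathcal T}(t+s\theta^\star,0). \tag{2}$$

**Remark.** The first part restates moment identities from [1]. Since $F$ is observable, counting concepts amounts to counting shift slopes. If $\phi_{\mathcal S}(\cdot,0)$ is nonzero on a dense set, (2) determines the whole target law from $\theta^\star$. Our bounds then also count target laws and nonlinear Bayes predictors.

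### 2.2 A Continuum of Concepts

Say that $\rho_{\mathcal S}$ has a *free Gaussian direction* if there are $u,v\in\mathbb R^r$ with $\langle u,v\rangle=1$ such that $\langle u,E\rangle$ is Gaussian and independent of $E-v\langle u,E\rangle$.

**Proposition 2 (Continuum).** Suppose $\rho_{\mathcal S}$ is centered and has a free Gaussian direction. Let $Z,W,U$ be Gaussian, with $\operatorname{Var}U>0$. Then, for every $\gamma$ and $\rho_{\mathcal T}$, compatible models with the same $\rho_{\mathcal S},\rho_{\mathcal T}$ realize a nondegenerate segment of target concepts.

This is the obstruction known from errors-in-variables regression [4, 5, 6]. Theorem 2 will show that it is the only one for light-tailed confounders and generic $\gamma$.

## 3 Methodology: Domain Adaptation via Bilinear Equations

### 3.1 Two Families of Instruments

The unlabeled target restricts each slope in (1) linearly. Call $z\in\mathbb C^d$ a *lost zero* if $e^{\langle z,X\rangle}$ is square integrable in both environments and
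$$\mathbb E_{\mathcal S}e^{\langle z,X\rangle}=0\ne\mathbb E_{\mathcal T}e^{\langle z,X\rangle}.$$
Define
$$\mathcal A=\big\{\theta\in\mathcal D:\ \mathbb E_{\mathcal S}[(Y-\langle\theta,X\rangle)e^{\langle z,X\rangle}]=0\text{ for every lost zero }z\big\},$$
$$\mathcal B=\big\{\beta\in\mathbb R^d:\ (I-\Pi)\nabla_t\partial_{\bar\beta}\psi=0\big\}.$$
The first set uses $e^{\langle z,X\rangle}$ as an instrument for $\theta^\star$. The second uses the stable covariates $(I-\Pi)X$ as instruments for $\beta^\star$.

**Proposition 3 (Instruments).** The sets $\mathcal A$ and $\mathcal B$ are affine spaces containing $\theta^\star$ and $\beta^\star$, respectively, and $\Pi$ is injective on $\mathcal B$. Hence $a:=\dim\mathcal A\le r$ and $b:=\dim\mathcal B\le r$.

**Remark.** If $a=0$, the target concept is already identified. At the other extreme, suppose the target confounder is the source confounder plus an independent perturbation, as in the shift interventions of [15]. Then no zero is lost and $a=r$.

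### 3.2 The List

Define the observable symmetric trilinear map
$$K(v_1,v_2,v_3)=\partial_{v_1}\partial_{v_2}\partial_{v_3}\nabla_t\psi,\qquad v_1,v_2,v_3\in\mathbb R^{d+1}.$$
The list $\mathcal L$ consists of those $\theta\in\mathcal A$ for which some $\beta\in\mathcal B$ satisfies
$$K(\bar\theta,\bar\beta,v)=0\quad\text{for all }v\in\mathbb R^{d+1}, \tag{3}$$
$$K(u,\bar\beta,\bar\beta)\ne0\quad\text{for all }u\in\mathcal D\setminus\{0\}. \tag{4}$$
Equation (3) is a characteristic-function form of the quadratic recurrence in [2]. Condition (4) corresponds to the following property of the confounder.

**Definition 2 (Regularity).** A model is *regular* if $\nabla\partial_u\partial_\gamma^2f\ne0$ for every nonzero $u\in\mathbb R^r$.

Regularity involves only $\rho_{\mathcal S}$ and $\gamma$. It holds, for example, if the matrix of fourth cumulants $\operatorname{cum}(E_i,E_j,\langle\gamma,E\rangle,\langle\gamma,E\rangle)$ exists and is nonsingular.

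**Proposition 4 (Coverage).** The pair $(\theta^\star,\beta^\star)$ of every compatible model satisfies (3). It satisfies (4) if and only if that model is regular.

### 3.3 A Procedure for Samples

Suppose the data are bounded, so that $\psi$ is analytic near the origin. Fix $q\ge4$. Let $K_q$ be the Taylor polynomial of degree $q-4$ of $K$, and let $H_q(\beta)$ be that of degree $q-2$ of $(I-\Pi)\nabla_t\partial_{\bar\beta}\psi$. Both are computed from $\Pi$ and the source cumulants of order at most $q$. Using Euclidean norms of coefficients, put
$$\operatorname{err}(\theta,\beta)=\|(I-\Pi)\theta\|+\|H_q(\beta)\|+\max_{\|v\|=1}\|K_q(\bar\theta,\bar\beta,v)\|,$$
$$\operatorname{gap}(\beta)=\min_{u\in\mathbb R^d,\ \|u\|=1}\big\{\|(I-\Pi)u\|+\|K_q(u,\bar\beta,\bar\beta)\|\big\}.$$
Let $\mathcal L_q$ be the set of $\theta$ for which some $\beta$ has $\operatorname{err}(\theta,\beta)=0$ and $\operatorname{gap}(\beta)>0$. This truncated list does not use lost zeros.

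Hats denote plug-in estimates. In particular, $\widehat\Pi$ projects onto the eigenvectors of $\widehat D$ for its $r$ eigenvalues of largest absolute value.

**Algorithm 1 (List and Select).** The inputs are independent i.i.d. samples of $n$ source pairs, $n$ target covariates and $m$ labeled target pairs, and parameters $r,q,B,\kappa,\epsilon$.

1. Let $\widehat{\mathcal C}$ be the set of $(\theta,\beta)$ with $\|\theta\|,\|\beta\|\le B$, $\widehat{\operatorname{err}}(\theta,\beta)\le\epsilon$ and $\widehat{\operatorname{gap}}(\beta)\ge\kappa$.
2. Let $\widehat{\mathcal L}$ be a maximal set of first coordinates of $\widehat{\mathcal C}$ with pairwise distances greater than $16(1+B)\epsilon/\kappa$.
3. Among the predictors $\widehat F(\theta)$, $\theta\in\widehat{\mathcal L}$, return one with the smallest squared error on the labeled target pairs. Call it $\widehat\beta$.

## 4 Theory: List Size, Regularity, and Uniqueness

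### 4.1 The Number of Concepts

**Theorem 1 (Sharp List Size).**

1. The list $\mathcal L$ contains the shift slope of every regular compatible model, and
$$|\mathcal L|\le\binom{a+b}{a}\le\binom{2r}{r}.$$
2. Let $1\le r\le d$ and $0\le a,b\le r$, with $b=r$ if $r=d$. There are observed laws with these values of $d,r,a,b$ that admit $\binom{a+b}{a}$ regular compatible models with distinct target concepts. All of these models satisfy $\Lambda_{\mathcal T}\succ\Lambda_{\mathcal S}$.

**Remark.** The restriction in part 2 is forced, since $\mathcal B=\mathbb R^d$ when $r=d$. The laws of $Z,W,U$ may be Gaussian, discrete or heavy-tailed. The solution set of (3) may be infinite, and $\beta^\star$ need not be an isolated solution. The proof shows that (4) makes $\theta$ constant on each irreducible component through a solution, and then counts components.

### 4.2 When Regularity Holds

**Theorem 2 (Generic Regularity).** Suppose that, under $\rho_{\mathcal S}$, one of the following holds:

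- no projection $\langle u,E\rangle$ with $u\ne0$ is Gaussian;
- $E$ has a finite moment generating function near the origin and no free Gaussian direction.

Then the model is regular for every $\gamma$ outside a finite union of hyperplanes that depends only on $\rho_{\mathcal S}$.

**Remark.** With Proposition 2, this gives a dichotomy for centered, light-tailed confounders. If there is a free Gaussian direction, Gaussian noise produces a continuum of concepts for every $\gamma$. If there is none, then for almost every $\gamma$ a list of length $\binom{2r}{r}$ suffices, for all noise laws and all target laws. No genericity is assumed of the distributions.

### 4.3 Adaptation without Target Labels

Call $\rho_{\mathcal S}$ *entangled* if $\partial_u\partial_vf$ is not a polynomial for any nonzero $u,v$.

**Theorem 3 (Two Concepts or One).** Suppose $\rho_{\mathcal S}$ is entangled. This holds if $E$ is bounded and no two projections $\langle u,E\rangle,\langle v,E\rangle$ with $u,v\ne0$ are independent. For $\gamma$ outside a finite union of hyperplanes:

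1. $\theta^\star\in\mathcal L$ and $|\mathcal L|\le2$;
2. if $b<r$, then $\mathcal L=\{\theta^\star\}$, and all compatible models, regular or not, have the same target concept.

**Remark.** A single latent invariant variable can ensure $b<r$, however large $r$ is. Let $W$ be Gaussian and let $Z$ be a non-Gaussian scalar. If its loading $\Theta$ is neither in $\mathcal D$ nor orthogonal to it, then $b=r-1$ (Appendix C.3). Overlap between the invariant and confounded subspaces therefore helps: it reveals which of the two slopes belongs to the confounder.

### 4.4 Finite-Sample Error Analysis

**Theorem 4 (A Fixed Number of Target Labels).** Suppose $(X,Y)$ is bounded in both environments, $\|\theta^\star\|,\|\beta^\star\|\le B$, and $\operatorname{gap}(\beta^\star)\ge2\kappa>0$. Then $|\mathcal L_q|\le\binom{2r}{r}$. There are constants $C_0,C,c,\epsilon_0>0$, depending on the model and on $q,B,\kappa$, with the following property. If $\delta\in(0,1)$ and
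$$C_0\sqrt{\log(2/\delta)/n}\le\epsilon\le\epsilon_0,$$
then, with probability at least $1-\delta-(|\mathcal L_q|-1)e^{-cm}$,
$$|\widehat{\mathcal L}|\le|\mathcal L_q|\qquad\text{and}\qquad R_{\mathcal T}(\widehat\beta)-R_{\mathcal T}(\beta_{\mathcal T})\le C\epsilon^2 .$$
Every bounded regular model has $\operatorname{gap}(\beta^\star)>0$ for large $q$. In the setting of Theorem 3(2), $|\mathcal L_q|=1$ for large $q$, so one may take $m=0$.

**Remark.** Taking $m\ge c^{-1}\log(4^r/\delta)$ gives excess risk $O(\log(2/\delta)/n)$ with probability at least $1-2\delta$.

Gaussian models behave differently. If all variables are centered Gaussian, the segment in Proposition 2 is a smooth family of nondegenerate Gaussian target laws. Two members at distance $\eta$ have Kullback–Leibler divergence $O(\eta^2)$, and their concepts differ by order $\eta$. Le Cam's two-point method then gives worst-case excess risk of order at least $1/m$, even when $n=\infty$.

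## 5 Conclusion

For regular models, labeled source data and unlabeled target data leave at most $2r$ bits of uncertainty about the target concept. The exact worst case is a binomial coefficient in two observable dimensions. Lost zeros can remove the remaining ambiguity, as can a latent invariant variable when the confounder is entangled.

Three limitations remain. For a particular observed law, $\mathcal L$ may contain vectors that no model realizes. The constants in Theorem 4 depend on the model, and Algorithm 1 is not claimed to run in polynomial time. Finally, Theorem 2 does not cover heavy-tailed confounders that have a Gaussian projection but no free Gaussian direction.

---

# Supplementary Material

## A Related Literature

The closest work is by Nath and Yuan [2], who study the two-slope representation (1) in one environment with dependent coordinates. The quadratic equation behind (3), and identification of the two slopes up to order under an injectivity condition, are theirs. Lewbel, Schennach and Zhang [3] treated the scalar triangular model earlier. What is new here is the sharp count when more than two solutions are possible, the conditions on the confounder alone in Theorems 2 and 3, and the use of unlabeled target data to decide which slope shifts.

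Errors-in-variables regression is the case $r=d$ with $\beta^\star=0$ known. Bekker [5] and Ben-Moshe [6] extend Reiersøl's theorem [4] to several regressors, with errors that are Gaussian or have independent coordinates. The free Gaussian direction and the covariance-matching construction in Proposition 2 come from that literature. Removing independent summands by differentiating a log characteristic function is classical [18].

Our lower bound uses the exchange of components familiar from [7, 8, 9]. For example, [9] finds $\ell+1$ possible effects for one treatment and $\ell$ independent confounders. Those counts rely on independent coordinates and do not give the upper bound in Theorem 1. For graphical models with general nonlinear confounding, [10] finds that the generic solution set is a point or is infinite.

In domain adaptation, [11, 12] identify target predictors under latent shift using proxies together with concept variables or several sources. We use none of these. Ha and Chen [13] show, in anticausal models, that target label complexity can scale with the dimension of the shift. Using target labels to exploit a collection of candidate predictors, as in the last step of Algorithm 1, appears in [13, 14].

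## B Discussion

### B.1 The Exceptional Hyperplanes

The hyperplanes in Theorem 2 cannot be dropped. Let $d=r=2$ and $L\ge3$. Take pairwise nonparallel vectors $x_0,\dots,x_L$ and independent variables $\xi_j$, each the sum of a centered Poisson variable and an independent standard Gaussian. Put $X=\sum_jx_j\xi_j$ and $Y=\xi_0$.

For any $j\ge1$, we may take $\Delta=I_2$, $E=x_0\xi_0+x_j\xi_j$ and $\beta^\star=0$, with $\langle\gamma,x_0\rangle=1$ and $\langle\gamma,x_j\rangle=0$. The remaining terms form $N$, from which we split off a small isotropic Gaussian $W$. Let the target add a standard Gaussian vector to $E$. These $L$ models are compatible and have distinct concepts, although no confounder has a Gaussian projection. Each is irregular because one independent component of $E$ has no direct effect on $Y$.

### B.2 Comparison to the Instrumental Variable Setting

Instruments that identify the causal coefficient correspond to $b=0$, and Theorem 1 then gives a single concept. Theorem 3 shows that adaptation can need much less. For an entangled confounder, it is enough for the instruments to remove one of the $r$ undetermined dimensions.

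## C Technical Proofs

We use three standard results.

- **Refined Bézout theorem** [16, Example 12.3.1]. The intersection of an irreducible complex projective variety of degree $e$ with a linear subspace has at most $e$ irreducible components. We apply it to the Segre embedding of $\mathbb P^a\times\mathbb P^b$, whose degree is $\binom{a+b}{a}$.
- **Associated primes** [17, Theorem 3.1]. Let $J$ be a proper ideal of a Noetherian ring $R$. The elements that annihilate some nonzero element of $R/J$ form a finite union of prime ideals. Each of these primes has the form $\{Q:QP\in J\}$ for some $P\notin J$.
- **Marcinkiewicz's theorem** [18, Chapter 1]. A real random variable whose characteristic function is the exponential of a polynomial near the origin is Gaussian.

### C.1 Proofs in Section 2

**Proof of Proposition 1.** Let $\Sigma_N=\mathbb E[NN^\top]\succeq\tau^2I$. By (1),
$$\Sigma_{\mathcal E}=\Delta\Lambda_{\mathcal E}\Delta^\top+\Sigma_N,\qquad \mathbb E_{\mathcal E}[XY]=\Delta\Lambda_{\mathcal E}\Delta^\top\theta^\star+\Sigma_N\beta^\star. \tag{5}$$
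Thus $D=\Delta(\Lambda_{\mathcal T}-\Lambda_{\mathcal S})\Delta^\top$ has the same range as $\Delta$ and is injective on that range. Also $\mathbb E_{\mathcal T}[XY]=\mathbb E_{\mathcal S}[XY]+D\theta^\star$. This proves the first part.

Independence gives
$$\phi_{\mathcal E}(t,s)=\mathbb E_{\mathcal E}e^{i\langle t+s\theta^\star,\Delta E\rangle}\cdot\mathbb Ee^{i\langle t+s\beta^\star,N\rangle}\cdot\mathbb Ee^{isU}. \tag{6}$$
Substituting (6) into the two sides of (2) gives the same product. ∎

**Proof of Proposition 2.** Write $E=vG+E'$ in the source, where $G=\langle u,E\rangle$ and $\langle u,E'\rangle=0$. Keep $X$ unchanged in both environments, and replace the slopes by
$$\theta_\eta=\theta^\star+\eta\Delta u,\qquad\beta_\eta=\beta^\star-\eta\Sigma_N^{-1}\Delta\Lambda_{\mathcal S}u.$$
By (5), $\mathbb E_{\mathcal S}[XY]$ is unchanged. For small $|\eta|$, adjust the positive variance of $U$ so that $\mathbb E_{\mathcal S}[Y^2]$ is unchanged too.

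For each such $\eta$, the source vector $(X,Y)$ is the sum of $(\Delta E',\langle\theta^\star,\Delta E'\rangle)$ and an independent centered Gaussian vector. The covariance of the sum does not depend on $\eta$, so neither does its law. The concepts $F(\theta_\eta)$ form a nondegenerate segment by Proposition 1. ∎

### C.2 Proofs in Section 3

Let $g$ and $h$ be the log characteristic functions of $N$ and $U$, and let $\ell(t,s)=\Delta^\top(t+s\theta^\star)$. By (6),
$$\psi(t,s)=f(\ell(t,s))+g(t+s\beta^\star)+h(s).$$
Composition with a surjective linear map obeys the chain rule for distributions and is injective on germs at the origin. The operator $\nabla_t$ removes the last term, and $\partial_{\bar\beta^\star}$ removes the second. Since $\ell(\bar\beta^\star)=\gamma$,
$$\nabla_t\partial_{\bar\beta^\star}\psi=\Delta\,(\nabla\partial_\gamma f)\circ\ell,\qquad K(v_1,v_2,\bar\beta^\star)=\Delta\,(\nabla\partial_{\ell(v_1)}\partial_{\ell(v_2)}\partial_\gamma f)\circ\ell. \tag{7}$$

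**Proof of Proposition 3.** Both sets are defined by affine equations. At a lost zero $z$, we have
$$\mathbb E_{\mathcal E}e^{\langle z,X\rangle}=\mathbb E_{\mathcal E}e^{\langle z,\Delta E\rangle}\cdot\mathbb Ee^{\langle z,N\rangle}.$$
The target value is nonzero, so the second factor is nonzero. Hence $\mathbb E_{\mathcal S}e^{\langle z,\Delta E\rangle}=0$. The residual $Y-\langle\theta^\star,X\rangle=\langle\beta^\star-\theta^\star,N\rangle+U$ is a function of $(N,U)$. Therefore $\mathbb E_{\mathcal S}[(Y-\langle\theta^\star,X\rangle)e^{\langle z,X\rangle}]$, which exists by Cauchy–Schwarz, contains this vanishing factor. So $\theta^\star\in\mathcal A$.

Since $(I-\Pi)\Delta=0$, (7) gives $\beta^\star\in\mathcal B$. Moreover,
$$\mathcal B-\beta^\star=\mathcal B_0:=\{w\in\mathbb R^d:(I-\Pi)\nabla\partial_wg=0\}. \tag{8}$$
The function $g$ is twice continuously differentiable. Evaluating at the origin gives $(I-\Pi)\Sigma_Nw=0$ for $w\in\mathcal B_0$. If also $\Pi w=0$, then $\langle w,\Sigma_Nw\rangle=0$, so $w=0$. ∎

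**Proof of Proposition 4.** Apply (7) to the model in question. Since $\ell(\bar\theta^\star)=0$, equation (3) holds. For $u\in\mathbb R^r$,
$$K(\Delta u,\bar\beta^\star,\bar\beta^\star)=\Delta\,(\nabla\partial_u\partial_\gamma^2f)\circ\ell,$$
so (4) is equivalent to regularity. ∎

### C.3 Proofs in Section 4

**Lemma 1.** Let $K$ be any symmetric trilinear map on $\mathbb R^{d+1}$ with values in a real vector space. Let $\mathcal A\subset\mathcal D$ and $\mathcal B\subset\mathbb R^d$ be affine spaces of dimensions $a$ and $b$. At most $\binom{a+b}{a}$ points $\theta\in\mathcal A$ admit a $\beta\in\mathcal B$ satisfying (3) and (4).

*Proof.* The values of $K$ span a finite-dimensional real space. Choose a real basis of it and extend scalars to $\mathbb C$. Let $\mathcal V\subset\mathcal A_{\mathbb C}\times\mathcal B_{\mathbb C}\cong\mathbb C^a\times\mathbb C^b$ be the solution set of (3).

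Each equation is affine in $\theta$ and affine in $\beta$, so it homogenizes to a form of bidegree $(1,1)$. Thus $\mathcal V$ is a Zariski-open subset of a linear section of the Segre variety. By the refined Bézout theorem, it has at most $\binom{a+b}{a}$ irreducible components.

For any two points $(\theta,\beta),(\theta',\beta')\in\mathcal V$, symmetry gives
$$K(\theta'-\theta,\bar\beta,\bar\beta')=K(\bar\theta,\bar\beta,\bar\beta')-K(\bar\theta',\bar\beta',\bar\beta)=0. \tag{9}$$
Suppose $(\theta,\beta)$ is real and satisfies (4). The map $K(\cdot,\bar\beta,\bar\beta)$ is injective on $\mathcal D$, and hence on $\mathcal D_{\mathbb C}$. So is $K(\cdot,\bar\beta,\bar\beta')$ for all complex $\beta'$ near $\beta$. By (9), $\theta'=\theta$ on a Euclidean neighborhood of $(\theta,\beta)$ in $\mathcal V$.

A nonempty Euclidean-open subset of an irreducible complex variety is Zariski dense. Hence the first coordinate equals $\theta$ on every irreducible component through $(\theta,\beta)$. Distinct values of $\theta$ therefore require distinct components. ∎

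**Proof of Theorem 1.** Part 1 follows from Propositions 3 and 4 and Lemma 1. We prove part 2 in four steps.

*The observed laws.* Fix $\Delta$ with orthonormal columns and range $\mathcal D$. Take disjoint index sets $\mathsf P,\mathsf F,\mathsf O$ of sizes $r-a$, $a+b$ and $d-b$. Choose $x_j\in\mathcal D$ for $j\in\mathsf P\cup\mathsf F$, $x_j\in\mathbb R^d$ for $j\in\mathsf O$, and $y_j\in\mathbb R$, all generically. In particular, $(I-\Pi)x_j\ne0$ for $j\in\mathsf O$; this set is empty if $r=d$.

In the source, let
$$(X,Y)=\sum_j\xi_j\,(x_j,y_j)+(0,U),$$
with independent $\xi_j$ and any independent centered $U$ of finite variance. For $j\in\mathsf P$, $\xi_j$ is a uniform random sign. Otherwise, it is a centered Poisson(1) variable plus an independent standard Gaussian. To obtain the target covariates, replace the signs by standard Gaussians and add $\Delta G$, with $G\sim\mathcal N(0,I_r)$ independent.

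*The models.* For each $I\subset\mathsf F$ of size $a$, put $C_I=\mathsf P\cup I$. By genericity, $(x_j)_{j\in C_I}$ is a basis of $\mathcal D$. Since $b\le r$, $(x_j)_{j\notin C_I}$ is a basis of $\mathbb R^d$. Define $\theta_I\in\mathcal D$ and $\beta_I\in\mathbb R^d$ by
$$\langle\theta_I,x_j\rangle=y_j\quad(j\in C_I),\qquad\langle\beta_I,x_j\rangle=y_j\quad(j\notin C_I).$$
Set $\Delta E=\sum_{j\in C_I}\xi_jx_j$ and $N=\sum_{j\notin C_I}\xi_jx_j$. Then (1) holds with slopes $\theta_I,\beta_I$.

The Gaussian part of $N$ is nondegenerate. So, for small $\tau$, $N=Z+W$ with independent centered summands and $W\sim\mathcal N(0,\tau^2I_d)$; take $\Theta=I_d$. The passage to the target changes only $E$, and $\Lambda_{\mathcal T}-\Lambda_{\mathcal S}=I_r$. Each model thus satisfies Assumption 1 and is compatible.

*Distinctness and regularity.* If $j\in I\setminus I'$, then $\theta_{I'}$ does not depend on $y_j$. Generically, then, $\langle\theta_{I'},x_j\rangle\ne y_j=\langle\theta_I,x_j\rangle$. The shift slopes are distinct, and so are the concepts.

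Put $\alpha_j=\Delta^\top x_j$ and $\gamma=\Delta^\top(\theta_I-\beta_I)$. For $j\in C_I$, the vector $\beta_I$ does not depend on $y_j$, so generically $\langle\gamma,\alpha_j\rangle=y_j-\langle\beta_I,x_j\rangle\ne0$. Let $c_j\in\{-2,1\}$ be the fourth cumulant of $\xi_j$. Then
$$\nabla\partial_u\partial_\gamma^2f(0)=\sum_{j\in C_I}c_j\langle\gamma,\alpha_j\rangle^2\langle u,\alpha_j\rangle\,\alpha_j .$$
This is nonzero for $u\ne0$, because these $\alpha_j$ form a basis. Each model is regular.

*The dimensions.* The target transform $\mathbb E_{\mathcal T}e^{\langle z,X\rangle}$ never vanishes. The source transform is $\prod_{j\in\mathsf P}\cosh\langle z,x_j\rangle$ times a nonvanishing function. Where only the $j$th factor vanishes, the equation defining $\mathcal A$ reads $\langle\theta,x_j\rangle=y_j$. Such points exist for each $j\in\mathsf P$, by linear independence. Where several factors vanish, the equation is void. Hence $\dim\mathcal A=r-|\mathsf P|=a$.

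The equation defining $\mathcal B$ reads
$$\sum_{j\in\mathsf O}(y_j-\langle\beta,x_j\rangle)\big(1+e^{i(\langle t,x_j\rangle+sy_j)}\big)(I-\Pi)x_j=0 .$$
Exponentials with distinct nonzero frequencies are linearly independent of each other and of the constants. The equation is therefore equivalent to $\langle\beta,x_j\rangle=y_j$ for all $j\in\mathsf O$. Hence $\dim\mathcal B=d-|\mathsf O|=b$. ∎

**Lemma 2.** For every $\rho_{\mathcal S}$ there is a finite union of hyperplanes such that each $\gamma$ outside it has the following property. For any real polynomial $P$, if $\partial_\gamma P(\partial)f$ is a polynomial near the origin, then so is $P(\partial)f$.

*Proof.* Let $R=\mathbb R[z_1,\dots,z_r]$, and let $J$ be the ideal of those $P$ for which $P(\partial)f$ is a polynomial near the origin. If $J=R$, there is nothing to prove. Otherwise, the property fails only if $\langle\gamma,z\rangle$ lies in one of the finitely many associated primes $\{Q:QP\in J\}$, where $P\notin J$.

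If such a prime contained every $z_i$, all first derivatives of $P(\partial)f$ would be polynomials near the origin. This would give $P\in J$, a contradiction. So each prime meets the linear forms in a proper subspace. ∎

**Lemma 3.** Suppose $u\ne0$ and $\partial_uf$ is a polynomial near the origin. Then $\langle u,E\rangle$ is Gaussian. If $E$ has a finite moment generating function near the origin, then $\rho_{\mathcal S}$ has a free Gaussian direction.

*Proof.* Choose a polynomial $Q$ with $\partial_uQ=\partial_uf$. The continuous function $f-Q$ is locally constant along $u$, so $f(\lambda u)$ is a polynomial for small $\lambda$. Marcinkiewicz's theorem gives the first claim.

The second claim is immediate if $\langle u,E\rangle$ is constant. Otherwise, center $E$ and scale $u$ so that $G=\langle u,E\rangle$ is standard Gaussian. Put $v=\mathbb E[GE]$ and $E'=E-vG$. Then $\langle u,v\rangle=1$ and $\mathbb E[GE']=0$.

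By Cauchy–Schwarz, $M(\lambda,z)=\mathbb Ee^{\lambda G+\langle z,E'\rangle}$ is analytic for all $\lambda\in\mathbb C$ and all $z\in\mathbb C^r$ with small real part. Its exponent equals $\langle z+(\lambda-\langle z,v\rangle)u,E\rangle$, so $\partial_\lambda\log M$ is a polynomial near the origin. Analytic continuation gives
$$M(\lambda,z)=M(0,z)\,e^{P(\lambda,z)}$$
on the whole domain. Here $P$ is a real polynomial with $P(0,z)=0$ and $P(\lambda,0)=\lambda^2/2$. For each small real $x$, analyticity also gives $M(0,x+iy)\ne0$ for a dense set of $y\in\mathbb R^r$.

First take $x=0$ and such a $y$. The bound $|M(\lambda,iy)|\le e^{(\operatorname{Re}\lambda)^2/2}$ shows that $\operatorname{Re}P(\lambda,iy)-|\lambda|^2/2$ is bounded above on $\lambda\in\mathbb C$. Hence $P(\cdot,iy)$ has degree at most two, and its quadratic coefficient has modulus at most $1/2$. By continuity this holds for all $y$. That coefficient is a bounded polynomial in $y$, so it is constant. Thus $P=\lambda^2/2+\lambda\mu(z)$ for a real polynomial $\mu$ with $\mu(0)=0$.

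Next take small real $x$ and real $\lambda$. The bound $|M(\lambda,x+iy)|\le M(\lambda,x)$ shows that $\lambda\,(\operatorname{Re}\mu(x+iy)-\mu(x))$ is bounded above in $\lambda$, for a dense set of $y$. So $\operatorname{Re}\mu(x+iy)=\mu(x)$ for all $y$. Differentiating twice at $y=0$ gives $\nabla^2\mu(x)=0$.

Hence $\mu$ is linear, with $\nabla\mu=\mathbb E[GE']=0$. Therefore $M(\lambda,z)=e^{\lambda^2/2}M(0,z)$, and $G$ is independent of $E'$. ∎

**Proof of Theorem 2.** Take $\gamma$ as in Lemma 2. If the model is irregular, then $\partial_\gamma^2\partial_uf$ is constant near the origin for some $u\ne0$. Two applications of Lemma 2 show that $\partial_uf$ is a polynomial near the origin. By Lemma 3, this contradicts either hypothesis. ∎

**Proof of Theorem 3.** We first check the sufficient condition. Let $E$ be bounded and $\chi(x)=\log\mathbb E_{\mathcal S}e^{\langle x,E\rangle}$. If $\partial_u\partial_vf$ is a polynomial near the origin, then $\partial_u\partial_v\chi$ is a polynomial on $\mathbb R^r$, by analyticity. The function $\partial_u\chi$ is a mean under a tilted law, so it is bounded. Along each line in direction $v$ it is a polynomial, and therefore constant. Thus $\partial_u\partial_v\chi=0$, which gives $\chi(su+s'v)=\chi(su)+\chi(s'v)$. The two projections are then independent.

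Now let $\rho_{\mathcal S}$ be entangled and take $\gamma$ as in Lemma 2. No $\partial_uf$ with $u\ne0$ is a polynomial. As in the proof of Theorem 2, the model is regular, so $\theta^\star\in\mathcal L$.

Let $(\theta,\beta)\in\mathcal D\times\mathcal B$ satisfy (3). Put $u=\Delta^\top(\theta^\star-\theta)$ and $v=\Delta^\top(\theta^\star-\beta)$. By (7),
$$0=K(\bar\theta,\bar\beta,\bar\beta^\star)=\Delta\,(\nabla\partial_u\partial_v\partial_\gamma f)\circ\ell .$$
Lemma 2 shows that $\partial_u\partial_vf$ is a polynomial near the origin. Hence $u=0$ or $v=0$, that is,
$$\theta=\theta^\star\quad\text{or}\quad\Pi\beta=\theta^\star. \tag{10}$$
By Proposition 3, at most one $\beta\in\mathcal B$ has $\Pi\beta=\theta^\star$. If this $\beta$ satisfies (4), then (9) allows at most one $\theta$ with it. So $|\mathcal L|\le2$.

The second alternative in (10) implies $\gamma=\Delta^\top(\beta-\beta^\star)\in\Delta^\top\mathcal B_0$. By (8), this subspace does not depend on $\gamma$, and it is proper if $b<r$. Excluding one more hyperplane leaves only $\theta=\theta^\star$. By Propositions 3 and 4, this applies to every compatible model. ∎

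For the remark after Theorem 3, let $\varphi$ be the log characteristic function of the scalar $Z$. The equation in (8) becomes
$$\langle w,\Theta\rangle\,\varphi''(\langle\Theta,t\rangle)\,(I-\Pi)\Theta=\tau^2(I-\Pi)w .$$
Here $\varphi''$ is nonconstant near the origin and $(I-\Pi)\Theta\ne0$. Hence $\mathcal B_0=\mathcal D\cap\Theta^\perp$, which has dimension $r-1$.

**Proof of Theorem 4.** The proof has four steps.

*The population list.* The equation $H_q(\beta)=0$ includes the covariance equation used in the proof of Proposition 3. Its solutions therefore form an affine space of dimension at most $r$. Lemma 1, applied to $K_q$ with $\mathcal A=\mathcal D$, gives $|\mathcal L_q|\le\binom{2r}{r}$. Also $\theta^\star\in\mathcal L_q$.

The truncated equations are linear conditions on $\bar\beta$ or on $\bar\theta\otimes\bar\beta$. Their solution spaces decrease with $q$, so they stabilize. Since $\psi$ is analytic, for large $q$ they are equivalent to $\beta\in\mathcal B$ and (3). The same reasoning applies to the kernel of $K_q(\cdot,\bar\beta^\star,\bar\beta^\star)$ on $\mathcal D$. With Proposition 4 and the proof of Theorem 3, which does not use lost zeros, this proves the last two assertions.

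*Concentration.* Let $\sigma$ be the smallest nonzero singular value of $D$. Weyl's inequality gives $\|(I-\widehat\Pi)D\|_{\rm op}\le2\|\widehat D-D\|_{\rm op}$. The two projections have equal rank, so
$$\|\widehat\Pi-\Pi\|_{\rm op}=\|(I-\widehat\Pi)\Pi\|_{\rm op}\le2\|\widehat D-D\|_{\rm op}/\sigma .$$
Cumulants of order at most $q$ are polynomials in finitely many moments of bounded variables. Apply Hoeffding's inequality to these moments and to the target second moments. For $C_0$ large and $\epsilon_0$ small, with probability at least $1-\delta$, the estimates of $\operatorname{err}$, $\operatorname{gap}$ and $F$ are within $\epsilon$ of their population values, uniformly over $\|\theta\|,\|\beta\|\le B$.

Work on this event, with $\epsilon_0\le\kappa/2$. Then $(\theta^\star,\beta^\star)\in\widehat{\mathcal C}\subset\mathcal C_{2\epsilon}$, where
$$\mathcal C_\eta=\{(\theta,\beta):\|\theta\|,\|\beta\|\le B,\ \operatorname{err}(\theta,\beta)\le\eta,\ \operatorname{gap}(\beta)\ge\kappa/2\}.$$

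*Localization.* The compact sets $\mathcal C_\eta$ decrease to $\mathcal C_0$ as $\eta\downarrow0$. So, for small $\epsilon_0$, each $(\theta',\beta')\in\widehat{\mathcal C}$ is close enough to some $(\theta,\beta)\in\mathcal C_0$ that
$$\|K_q(u,\bar\beta,\bar\beta-\bar\beta')\|\le\tfrac\kappa4\|u\|\quad\text{for all }u\in\mathbb R^d .$$
Take $u=\theta'-\theta$. The first equality in (9) gives $K_q(u,\bar\beta,\bar\beta')=-K_q(\bar\theta',\bar\beta',\bar\beta)$. Also $(I-\Pi)u=(I-\Pi)\theta'$ and $\|\bar\beta\|\le1+B$. Therefore
$$\tfrac\kappa2\|u\|\le\|(I-\Pi)u\|+\|K_q(u,\bar\beta,\bar\beta)\|\le2(1+B)\epsilon+\tfrac\kappa4\|u\| .$$
Thus each point of $\widehat{\mathcal L}$ is within $\varrho=8(1+B)\epsilon/\kappa$ of a point of $\mathcal L_q$. Points of $\widehat{\mathcal L}$ are more than $2\varrho$ apart, so this assignment is injective and $|\widehat{\mathcal L}|\le|\mathcal L_q|$.

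By maximality, some $\widehat\theta\in\widehat{\mathcal L}$ is within $2\varrho$ of $\theta^\star$. For small $\epsilon_0$, it is assigned to $\theta^\star$, because $\mathcal L_q$ is finite.

*Selection.* The excess target risk of a predictor $\beta$ is $\|\Sigma_{\mathcal T}^{1/2}(\beta-\beta_{\mathcal T})\|^2$. Since $F$ is affine, $\widehat F(\widehat\theta)$ has excess risk at most $C\epsilon^2$. If $|\mathcal L_q|=1$, we are done.

Otherwise, let $\Gamma$ be the smallest excess risk of $F(\theta)$ over $\theta\in\mathcal L_q\setminus\{\theta^\star\}$. It is positive by Proposition 1. For small $\epsilon_0$, the risk of every other candidate exceeds that of $\widehat F(\widehat\theta)$ by at least $\Gamma/2$.

All losses are bounded by a constant, and the labeled target sample is independent of the candidates. By Hoeffding's inequality, each other candidate matches or beats $\widehat F(\widehat\theta)$ on that sample with probability at most $e^{-cm}$. A union bound completes the proof. ∎
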